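\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\E{\mathsf{E}}
\def\o{\omega}
\def\e{\epsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\dist{{\rm dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Minibatch stochastic halfspace intersection algorithms with optimal parallel complexity for convex inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many parallel rounds are needed to solve a (possibly infinite) system of nonsmooth convex inequalities in $\R^n$, when a round returns values and subgradients of $N$ randomly sampled constraints. Under linear regularity with condition number $\kappa$, minibatch subgradient projection methods converge linearly, and their guarantees improve with $N$ only if the sampled steps are diverse. We show that both limitations disappear at high accuracy if the constraints of a minibatch may be evaluated at different points. We design an algorithm that comes within distance $\e$ of the feasible set in
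\[
{\rm poly}(n,\kappa)+O\Big(\Big(1+\frac{n\kappa}{N}\Big)\frac{\log(1/\e)}{\log\log(1/\e)}\Big)
\]
rounds, without assuming smoothness, diversity or a unique solution. Hence a minibatch of size $n\kappa$ removes both the dimension and the condition number from the leading term. We also prove that, as $\e\to0$, this term is optimal up to an absolute constant among all randomized methods, for all $n$, $N$ and $\kappa\ge4$. For large minibatches, every method that evaluates the minibatch at a single point is slower by a factor of order $n$.
\end{abstract}

\section{Introduction}
\noindent Large systems of convex inequalities arise in robust control \cite{CalPol}, image recovery \cite{Com} and many other areas \cite{BauBor}. They are commonly solved by projection methods, which handle one constraint at a time. When a constraint is the level set of a general convex function, the projection is replaced by Polyak's subgradient step \cite{Pol69}, and when there are very many constraints, they are sampled at random \cite{Pol01,Ned11,NecRic}. Under a linear regularity condition with condition number $\kappa$, such a method reduces the distance to the feasible set from $R$ to $\e$ in $O(\kappa\Lambda)$ iterations, where
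\[
\Lambda=\log(R/\e).
\]
Necoara and Nedi\'c \cite{NecNed} asked when this bound can be improved by processing $N$ sampled constraints in parallel. By averaging $N$ Polyak steps and extrapolating, they obtained $O(\kappa(1/N+L)\Lambda)$ iterations. Here $L\le1$ is the largest ratio of the squared norm of the mean step to the mean squared norm of a step. When $L=1$, as for a single nonsmooth inequality, there is no gain. This leaves open whether the obstacle lies in the problem or in the method, and how much can be gained from a minibatch at best.

\noindent\textit{Contributions}. We answer both questions in the high accuracy regime. We keep the sampling oracle of \cite{NecNed}, but let the $N$ constraints of a round be evaluated at $N$ different points.
\begin{enumerate}
\item We construct an algorithm that, with high probability, is within distance $R(S/k)^{k/2}$ of the feasible set after $T_0+k\lceil W/N\rceil$ rounds, for all $k$. Here $W=O(n\kappa)$, and $S$ and $T_0$ are polynomial in $n$ and $\kappa$ (Theorem~\ref{th-upper}). This superlinear rate is uniform over all linearly regular systems, whatever the value of $L$. For $N\ge n\kappa$ it gives ${\rm poly}(n,\kappa)+O(\Lambda/\log\Lambda)$ rounds.
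\item We prove matching lower bounds for all randomized methods (Theorems~\ref{th-lower} and~\ref{th-main}). As $\e\to0$, the optimal number of rounds is of order $(1+n\kappa/N)\Lambda/\log\Lambda$. So the speedup is linear up to $N$ of order $n\kappa$, and it ends there. As $N$ grows, the constant in front of $\Lambda/\log\Lambda$ tends to one.
\item We show that different points are necessary. A method that evaluates each minibatch at one point needs order $n\Lambda/\log\Lambda$ rounds as $\e\to0$, however large $N$ is.
\end{enumerate}
We know of no earlier method for this class, even for a single inequality and a minibatch of polynomial size, in which the dimension and the conditioning enter the number of rounds only through an additive polynomial. The degree of our polynomial is large, and the algorithm is meant to settle the complexity rather than to be run as it stands.

\noindent\textit{Content}. Section~\ref{sec-problem} states the problem and the oracle model. Section~\ref{sec-loc} uses single-sample Polyak steps to enclose a section of the feasible set in a ball. Section~\ref{sec-main} presents and analyzes the minibatch algorithm. Section~\ref{sec-lower} proves the lower bounds, and Section~\ref{sec-concl} concludes.

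\noindent\textit{Notation}. The norm is Euclidean, $\B(x,r)$ is a closed ball, $\Pi_C$ is the projection onto a closed convex set $C$, and $t^+=\max(t,0)$. Logarithms are natural unless a base is shown. All constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

\section{Problem, assumptions and preliminaries}\label{sec-problem}
\noindent Let $\pi$ be a probability distribution on an arbitrary index set $\Omega$. We look for a point close to
\[
X^*=\{x\in\R^n \mid g_\o(x)\le0\ \hbox{ for all }\o\in\Omega\}.
\]

\begin{assumption}\label{as-1}
Each $g_\o:\R^n\to\R$ is convex and $X^*\neq\emptyset$. A point $x_0$ and a number $R>0$ with $\dist(x_0,X^*)\le R$ are given.
\end{assumption}

\begin{assumption}\label{as-2}
All subgradients of all $g_\o$ have norm at most $M_g$.
\end{assumption}

\begin{assumption}\label{as-3}
For all $y\in\R^n$ we have $\dist^2(y,X^*)\le c\,\E[(g_\o^+(y))^2]$, where $\o\sim\pi$.
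\end{assumption}

\noindent Assumption~\ref{as-3} is inequality (5) of \cite{NecNed}. It follows from the linear regularity assumption of that paper, and it is the form used in its convergence proofs. The constants $c$ and $M_g$ are known to the method. We set $\kappa=cM_g^2$ and, increasing $c$ if necessary, assume $\kappa\ge1$.

\begin{remark}
The problem in \cite{NecNed} also contains a simple set $Y$, and the assumptions are imposed only on $Y$. We need Assumption~\ref{as-2} outside $Y$ as well. Then $Y$ can be absorbed by passing to $\tilde g_\o=\max\{g_\o,M_g\dist(\cdot,Y)\}$. Indeed, with $t=\dist(y,Y)$, regularity at $\Pi_Y[y]$ bounds the distance from $y$ to the feasible set by $t+\sqrt c\,((\E[g^+_\o(y)^2])^{1/2}+M_gt)\le3\sqrt c\,(\E[\tilde g_\o(y)^2])^{1/2}$. So Assumption~\ref{as-3} holds with $9c$.
\end{remark}

\noindent A \textit{method with minibatch size $N$} works in rounds. In each round it chooses points $y^1,\dots,y^N$, using all earlier answers and its own randomness. Fresh independent indices $\o^1,\dots,\o^N\sim\pi$ are then drawn, and the method receives the value and one subgradient of $g_{\o^i}$ at $y^i$. The answers are assumed to be measurable functions of $(\o^i,y^i)$. We call the method \textit{single-point} if $y^1=\dots=y^N$ in every round, as in \cite{NecNed}.

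We work with $f_\o=g_\o^+/M_g$. These functions are convex, nonnegative and $1$-Lipschitz, and they vanish on $X^*$. Our algorithms operate in an affine subspace $A$. We write $V$ for its direction space and $X_A=X^*\cap A$. For $y\in A$, we denote by $s_\o(y)$ the projection onto $V$ of the subgradient of $f_\o$ obtained from the oracle, with $s_\o(y)=0$ if $f_\o(y)=0$. It is a subgradient of the restriction of $f_\o$ to $A$, and $\|s_\o(y)\|\le1$. We use three standard results.

\begin{lemma}[\cite{Pol69}]\label{lem-polyak}
For $y\in A$ let $y^+=y-f_\o(y)s_\o(y)/\|s_\o(y)\|^2$, with $y^+=y$ if $s_\o(y)=0$. Then
$\|y^+-v\|^2\le\|y-v\|^2-f_\o(y)^2$ for all $v\in X_A$.
\end{lemma}

\begin{lemma}[\cite{NJLS}]\label{lem-sgd}
Let $\Phi$ be convex on $\B(0,Z)$, with unbiased stochastic subgradients of norm at most $G$. Take $t$ projected stochastic subgradient steps from $0$ with stepsize $Z/(G\sqrt t)$. Then the average $\bar z$ of the $t$ query points satisfies $\E[\Phi(\bar z)]-\min_{\B(0,Z)}\Phi\le ZG/\sqrt t$.
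\end{lemma}

\begin{lemma}\label{lem-sym}
If $a_1,\dots,a_W$ are independent copies of a bounded random vector $a$, then
\[
\E\sup_{\|u\|\le1}\Big(\E[\la a,u\ra^+]-\frac1W\sum_{l=1}^W\la a_l,u\ra^+\Big)\le2\sqrt{\E[\|a\|^2]/W}.
\]
\end{lemma}

\begin{IEEEproof}
Let $\xi_l$ be independent uniform signs. Symmetrization and contraction \cite[Lemmas 26.2 and 26.9]{SSBD} bound the left side by $2\E\sup_u\frac1W\sum_l\xi_l\la a_l,u\ra=2\E\|\frac1W\sum_l\xi_la_l\|$. The claim follows from the Cauchy--Schwarz inequality.
\end{IEEEproof}

\noindent The supremum in Lemma~\ref{lem-sym} is nonnegative (take $u=0$), so Markov's inequality applies to it.

\section{Stochastic subgradient-based localization method}\label{sec-loc}
\noindent The minibatch algorithm will shrink a ball that contains all the solutions under consideration. This is impossible if $X^*$ is large. We therefore need a procedure that either halves the ball, or finds a long chord of the feasible set and passes to a section across it.

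A \textit{state} is a triple $(A,x,r)$ with $x\in A$ and $r>0$. It is \textit{admissible} if $X_A\ne\emptyset$, $\dist(x,X_A)\le r$ and
\begin{equation}\label{eq-adm}
\dist(y,X_A)\le(1+1/n)^{n-\dim A}\,\dist(y,X^*)\qquad\hbox{for all }y\in A\cap\B(x,4r).
\end{equation}
It is \textit{enclosing} if, in addition, $X_A\subseteq\B(x,r)$. The state $(\R^n,x_0,R)$ is admissible. Put $\mu=1/\sqrt{8\kappa}$. Since $(1+1/n)^{2n}<8$, at every point where \eqref{eq-adm} holds we have
\begin{equation}\label{eq-reg}
\E[f_\o(y)^2]\ge\mu^2\dist^2(y,X_A).
\end{equation}

\begin{lemma}\label{lem-global}
If $(A,x,r)$ is enclosing, then \eqref{eq-adm} and \eqref{eq-reg} hold for all $y\in A$. Consequently, every state $(A,\hat x,\hat r)$ with $X_A\subseteq\B(\hat x,\hat r)$ is enclosing.
\end{lemma}

\begin{IEEEproof}
Let $p=\Pi_{X_A}[y]\in\B(x,r)$ and $y_t=p+t(y-p)$. For small $t>0$, inequality \eqref{eq-adm} holds at $y_t$. Moreover, $\dist(y_t,X_A)=t\,\dist(y,X_A)$ and, by convexity, $\dist(y_t,X^*)\le t\,\dist(y,X^*)$.
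\end{IEEEproof}

\noindent Let $\texttt{SSP}_t(y)$ be the result of $t$ steps of Lemma~\ref{lem-polyak} from $y$, each with a fresh sample. This is the single-sample method of \cite{Pol01,NecNed}, run inside $A$. Put $\gamma=1/(300n^2)$.

\begin{center}
\framebox{\parbox{0.92\linewidth}{
\begin{center}\textbf{Algorithm \texttt{LOC}}\end{center}
Given a state $(A,x,r)$ and an integer $t$, repeat:
\begin{enumerate}
\item If $\dim A=0$, halt with output $x$.
\item Compute $x'=\texttt{SSP}_t(x)$. For each $u\in\{\pm e_1,\dots,\pm e_d\}$, where $e_1,\dots,e_d$ is an orthonormal basis of $V$, compute $x_u=\texttt{SSP}_t\big(x'+\frac{r}{2\sqrt n}u\big)$.
\item If $\|x_u-x'\|\le r/(4n)$ for all $u$, return the state $(A,x',r/2)$.
\item Otherwise take $u$ with $\|x_u-x'\|>r/(4n)$. Replace $A$ by the set of its points equidistant from $x'$ and $x_u$, replace $x$ by $(x'+x_u)/2$, and replace $r$ by $2\gamma r$.
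\end{enumerate}}}
\end{center}

\subsection{Convergence analysis}
\noindent A section costs only a factor $1+1/n$ in the regularity constant. This is what keeps the condition number of order $\kappa$ after as many as $n$ sections.

\begin{lemma}\label{lem-loc}
Let \texttt{LOC} start from an admissible state of radius $r$. It uses at most $3n^2t$ samples. With probability at least $1-9n^2\gamma^{-2}e^{-\mu^2t}$, all its states are admissible, and it either halts at a point of $X^*$ or returns an enclosing state of radius at most $r/2$.
\end{lemma}

\begin{IEEEproof}
Step 2 is executed at most $n$ times, each time with at most $3n$ runs of \texttt{SSP}. Consider one execution, from an admissible state $(A,x,r)$. By Lemma~\ref{lem-polyak}, all iterates stay within $3r/2$ of $\Pi_{X_A}[x]$, hence in $\B(x,5r/2)$, where \eqref{eq-reg} holds. So each step multiplies the expected squared distance to $X_A$ by at most $1-\mu^2$. By Markov's inequality, a run ends farther than $\gamma r$ from $X_A$ with probability at most $3\gamma^{-2}e^{-\mu^2t}$. Assume that this happens in no run.

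Suppose that the test in step 3 is passed. Let $\rho=r/(2\sqrt n)$, $v\in X_A$ and $w=v-x'$. Lemma~\ref{lem-polyak} gives $\|w-(x_u-x')\|\le\|w-\rho u\|$. Squaring, we get
\[
2\rho\la w,u\ra\le\rho^2+2\la w,x_u-x'\ra\le\rho^2+\rho\|w\|/\sqrt n .
\]
Some $u$ has $\la w,u\ra\ge\|w\|/\sqrt n$, and so $\|w\|\le\sqrt n\rho=r/2$. Also $\|x'-x\|\le2r$, so that $\B(x',2r)\subseteq\B(x,4r)$. Thus the returned state is enclosing.

Suppose now that step 4 is executed. Move the origin to $(x'+x_u)/2$ and write $x_u-x'=Dw$, with $\|w\|=1$ and $D>r/(4n)$. The new subspace is $A'=A\cap w^\perp$. There are $v_\pm\in X_A$ with $\|v_\pm\mp Dw/2\|\le\gamma r$. Their midpoint $v_0\in X_A$ has norm at most $\gamma r$. Take $y\in A'$ with $\|y\|\le8\gamma r$, and let $p=\Pi_{X_A}[y]$. Since $\|p-v_0\|\le\|y-v_0\|$, we have $\|p\|\le10\gamma r$. Therefore
\[
v_\pm-p=\frac D2(\pm w+\delta_\pm),\qquad\|\delta_\pm\|\le\frac{22\gamma r}{D}\le\frac1{3n}.
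\]
The inequalities $\la y-p,v_\pm-p\ra\le0$, together with $\la y,w\ra=0$, give $|\la p,w\ra|\le\|y-p\|/(3n)$. By symmetry assume $\la p,w\ra\le0$. As $\la v_+,w\ra>0$, the segment $[p,v_+]$ meets $w^\perp$ at a point $p'\in X_{A'}$, and
\[
\|p'-p\|=\frac{\|w+\delta_+\|}{1+\la\delta_+,w\ra}\,|\la p,w\ra|\le2|\la p,w\ra|\le\frac{\|y-p\|}{n}.
\]
Hence $\dist(y,X_{A'})\le(1+1/n)\dist(y,X_A)$. All such $y$ lie in $\B(x,4r)$, so \eqref{eq-adm} holds for the new state. Taking $y=0$ gives $\dist(0,X_{A'})\le2\gamma r$, and the new state is admissible. Finally, an admissible state with $\dim A=0$ has $x\in X^*$.
\end{IEEEproof}

\section{Minibatch stochastic halfspace intersection method}\label{sec-main}
\noindent Each evaluation gives a halfspace that contains the feasible set. If the functions $f_\o$ were positively homogeneous about a solution $\bar x$, all the bounding hyperplanes would pass through $\bar x$. Halfspaces whose normals positively span the space would then intersect in $\bar x$ alone. Convex Lipschitz functions are nearly homogeneous at most scales $h$ along any \textit{fixed} direction $z$, because $f_\o(\bar x+hz)/h$ is monotone and bounded. However, the directions that produce spanning normals depend on the scale, and there are exponentially many directions.

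To deal with this we learn $O(n)$ directions, called \textit{probes}, at which the mean weighted subgradient takes prescribed values, and we reuse them over many scales. The probes approximately solve convex problems whose optimal values are monotone in the scale. They remain valid until these values drop, and this can happen only polynomially many times.

Fix a failure probability $\alpha\in(0,1)$ and a parameter $\eta\in(0,1/2]$. Define
\begin{equation}\label{eq-par}
Z=\frac4\mu,\qquad\sigma=\frac{\mu}{24\sqrt n},\qquad K=\frac{4nZ}{\sigma},\qquad\tau=\frac{\eta\sigma}{768\sqrt n\,K},\qquad K_0=\frac{8Z}{\tau},
\end{equation}
\[
W=\Big\lceil\frac{2880}{\eta^2\sigma^2}\Big\rceil,\qquad m=6400n,\qquad\bar t=\Big\lceil\frac{16Z^4}{\tau^2}\Big\rceil,\qquad t_j=\Big\lceil\frac1{\mu^2}\log\frac{36n^2j^2}{\gamma^2\alpha}\Big\rceil .
\]
Note that $\mu<0.36$, $Z>11$, $K\ge2n$, $K_0\ge2K$ and $16\tau\le1/2$. Below, every $\zeta$ is uniform on the unit ball of $V$, every $\o$ has law $\pi$, and all draws are independent.

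\begin{center}
\framebox{\parbox{0.92\linewidth}{
\begin{center}\textbf{Algorithm \texttt{M-SHI}}\end{center}
Start from $(A,x,r)=(\R^n,x_0,R)$. For stages $j=1,2,\dots$ do:
\begin{enumerate}
\item \textit{Localization.} Update $(A,x,r)$ by \texttt{LOC} with $t=t_j$, and halt if \texttt{LOC} halts. Set $r_j=r$ and $h_0=K_0r$.
\item \textit{Probes.} For $i=1,\dots,m$, draw $\theta_i$ uniformly from the unit sphere of $V$. Starting from $z=0$, repeat $\bar t$ times:
\[
y=x+h_0(z+\zeta),\qquad z\leftarrow\Pi_{\B(0,Z)}\Big[z-\frac1{2\sqrt{\bar t}}\Big(\frac{f_\o(y)s_\o(y)}{h_0}-\mu\theta_i\Big)\Big].
\]
Let $z_i$ be the average of the $\bar t$ values of $z$ used to form $y$.
\item \textit{Intersection steps.} For $k=1,2,\dots$ do the following. For $l=1,\dots,W$, draw $\o_l$, $\zeta_l$ and a uniform index $i_l\in\{1,\dots,m\}$, and set $y_l=x+Krz_{i_l}+(K-1)r\zeta_l$. Form
\[
P=\{p\in A\mid f_{\o_l}(y_l)+\la s_{\o_l}(y_l),p-y_l\ra\le0,\ \ l=1,\dots,W\}.
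\]
Let $\hat x$ and $\hat r$ be the center and half-diagonal of the bounding box of $P$ in an orthonormal basis of $V$, with $\hat r=\infty$ if $P$ is unbounded or empty. If $\hat r<r$, set $(x,r)=(\hat x,\hat r)$. If $r=0$, halt with output $x$. If $r>k^{-(1-\eta)k}r_j$, end the stage.
\end{enumerate}}}
\end{center}

\noindent An intersection step takes $\lceil W/N\rceil$ rounds and solves at most $2n$ linear programs. In steps 1 and 2 we simply count one round per sample. The radius never increases. Since $X_A\subseteq P$, Lemma~\ref{lem-global} shows that an enclosing state stays enclosing during step 3, and that a halt in step 3 occurs at a point of $X^*$.

\subsection{A monotone potential}
\noindent Let $A$ be the subspace of an enclosing state, with $\dim A\ge1$. Let $\bar x$ be the point of least norm in $X_A$, and let $H_A=\{h>0\mid h\ge{\rm diam}\,X_A\}$. For $h>0$, $z\in V$ and a unit vector $\theta\in V$, define
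\[
F_h(z)=\frac{\E[f_\o(\bar x+h(z+\zeta))^2]}{2h^2},\qquad\Phi_h(z,\theta)=F_h(z)-\mu\la\theta,z\ra,\qquad\phi_h(\theta)=\inf_{z\in V}\Phi_h(z,\theta).
\]
The \textit{potential} is $\Psi_A(h)=\E[\phi_h(\theta)]$ for $h\in H_A$, with $\theta$ uniform on the unit sphere of $V$. These objects depend on the run only through $A$.

\begin{lemma}\label{lem-pot}
(a) $F_h(z)$ is nondecreasing in $h$. It is convex and differentiable in $z$, with $\nabla F_h(z)=\E[f_\o(y)s_\o(y)]/h$ for $y=\bar x+h(z+\zeta)$, and $\|\nabla F_h(z)\|\le\|z\|+1$.

(b) For $h\in H_A$, the infimum $\phi_h(\theta)$ is attained in $\B(0,Z)$ and lies in $[-1,1/2]$. Hence $\Psi_A$ is nondecreasing, with values in $[-1,1/2]$.

(c) For $h\in H_A$ and $\|z\|\le Z$, we have $\|\nabla F_h(z)-\mu\theta\|^2\le4nZ\,(\Phi_h(z,\theta)-\phi_h(\theta))$.
\end{lemma}

\begin{IEEEproof}
(a) Since $f_\o(\bar x)=0$, the quotient $f_\o(\bar x+hw)/h$ is nondecreasing in $h$ and lies in $[0,\|w\|]$. This gives the monotonicity. The function $F_h$ is convex, and the stated expectation, which we call $G(z)$, is a subgradient of norm at most $\|z\|+1$.

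Two unit balls with centers at distance $\delta\le2$ contain a common ball of radius $1-\delta/2$. So the laws of $z+\zeta$ and $z'+\zeta$ are at total variation distance at most $n\|z-z'\|/2$, and
\begin{equation}\label{eq-smooth}
\|G(z)-G(z')\|\le n\,(\max\{\|z\|,\|z'\|\}+1)\,\|z-z'\|.
\end{equation}
A convex function with a continuous selection of subgradients is differentiable.

(b) For $h\in H_A$ we have $\dist(\bar x+hw,X_A)\ge h(\|w\|-1)^+$. Put $b=\mu(\|z\|-1)^+$. Lemma~\ref{lem-global} and Jensen's inequality give $F_h(z)\ge b^2/2$. Therefore $\Phi_h(z,\theta)\ge b^2/2-b-\mu\ge-1$. If $\|z\|>Z$, then $b>3.6$ and $\Phi_h(z,\theta)>1/2$. On the other hand, $\Phi_h(0,\theta)\le1/2$.

(c) By \eqref{eq-smooth}, the gradient of $\Phi_h(\cdot,\theta)$ is $2nZ$-Lipschitz on $\B(0,Z+1)$. A gradient step from $z$ with stepsize $1/(2nZ)$ has length at most one. It thus decreases $\Phi_h(\cdot,\theta)$ by at least $\|\nabla F_h(z)-\mu\theta\|^2/(4nZ)$.
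\end{IEEEproof}

\subsection{Convergence analysis for one stage}
\noindent In this subsection we condition on the history up to the end of step 1 of stage $j$, and we assume that the state is enclosing. Define the interval of scales
\[
I=\{h\in H_A\mid h\le h_0,\ \ \Psi_A(h)\ge\Psi_A(h_0)-\tau\},
\]
which contains $h_0$. Put $\bar F_h=\frac1m\sum_iF_h(z_i)$ and $\Delta(h)=\bar F_{2h}-\bar F_h\ge0$. We first show that probes learned at the scale $h_0$ are valid on all of $I$.

\begin{lemma}\label{lem-probes}
With probability at least $3/4$, for all $h\in I$ and all unit vectors $u\in V$,
\begin{equation}\label{eq-good}
\bar F_{h_0}-\bar F_h\le16\tau,\qquad\bar F_h\le5,\qquad\frac1m\sum_{i=1}^m\la\nabla F_h(z_i),u\ra^+\ge3\sigma .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $v=(x-\bar x)/h_0$, so that $\|v\|\le1/K_0$. Step 2 is the method of Lemma~\ref{lem-sgd}, with $G=2Z$, applied to $z\mapsto F_{h_0}(z+v)-\mu\la\theta_i,z\ra$. On $\B(0,Z)$ this function differs from $\Phi_{h_0}(\cdot,\theta_i)$ by at most $2Z/K_0$, by Lemma~\ref{lem-pot}(a). Using Lemma~\ref{lem-pot}(b), we obtain
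\[
\E[\Phi_{h_0}(z_i,\theta_i)-\phi_{h_0}(\theta_i)]\le2Z^2/\sqrt{\bar t}+4Z/K_0\le\tau .
\]
Let $\underline\phi(\theta)=\inf_{h\in I}\phi_h(\theta)$. Monotone convergence gives $\E[\underline\phi(\theta)]\ge\Psi_A(h_0)-\tau$. So the nonnegative random variable
\[
\Gamma=\frac1m\sum_{i=1}^m\big(\Phi_{h_0}(z_i,\theta_i)-\underline\phi(\theta_i)\big)
\]
has mean at most $2\tau$, and $\Gamma\le16\tau$ with probability at least $7/8$.

Writing a standard Gaussian vector in $V$ as its norm times $\theta$, we see that $\E[\la\theta,u\ra^+]\ge1/\sqrt{2\pi n}$ for unit $u$. By Lemma~\ref{lem-sym} and Markov's inequality, with probability at least $7/8$ all unit $u\in V$ satisfy
\begin{equation}\label{eq-span}
\frac1m\sum_{i=1}^m\la\theta_i,u\ra^+\ge\frac1{\sqrt{2\pi n}}-\frac{16}{\sqrt m}\ge\frac1{6\sqrt n}=\frac{4\sigma}{\mu}.
\end{equation}

Assume that both events occur, and let $h\in I$. We have
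\[
\underline\phi(\theta_i)\le\phi_h(\theta_i)\le\Phi_h(z_i,\theta_i)\le\Phi_{h_0}(z_i,\theta_i).
\]
Thus $\bar F_{h_0}-\bar F_h\le16\tau$, and the average of $\Phi_h(z_i,\theta_i)-\phi_h(\theta_i)$ is at most $16\tau$. The latter bound gives $\bar F_h\le1/2+16\tau+\mu Z\le5$. By Lemma~\ref{lem-pot}(c) and \eqref{eq-par}, it also gives
\[
\frac1m\sum_{i=1}^m\|\nabla F_h(z_i)-\mu\theta_i\|\le\sqrt{64nZ\tau}\le\sigma .
\]
Together with \eqref{eq-span}, this proves the last inequality in \eqref{eq-good}.
\end{IEEEproof}

\noindent Next, an intersection step shrinks the radius by a factor proportional to the failure of homogeneity at the current scale.

\begin{lemma}\label{lem-step}
Let the probes satisfy \eqref{eq-good}, and let an intersection step start from a radius $r$ with $h=Kr\in I$. Then, with conditional probability at least $1-\eta/3$,
\begin{equation}\label{eq-hit}
\hat r\le\frac{\Delta(h)}{32\tau}\,r .
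\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $y_l=\bar x+hw_l$ and define
\[
b_l=\frac{f_{\o_l}(\bar x+hw_l)}{h},\qquad b_l'=\frac{f_{\o_l}(\bar x+2hw_l)}{2h}\ge b_l,\qquad a_l=b_l\,s_{\o_l}(y_l),\qquad\delta_l=(b_l')^2-b_l^2 .
\]
The subgradient inequality at $y_l$ gives $\la s_{\o_l}(y_l),hw_l\ra\le2hb_l'-hb_l$. So every $p\in P$ satisfies
\[
\la s_{\o_l}(y_l),p-\bar x\ra\le\la s_{\o_l}(y_l),hw_l\ra-hb_l\le2h(b_l'-b_l).
\]
Multiplying by $b_l$ and using $2b_l(b_l'-b_l)\le\delta_l$, we get
\begin{equation}\label{eq-cut}
\frac1W\sum_{l=1}^W\la a_l,p-\bar x\ra^+\le h\bar\delta\qquad\hbox{for all }p\in P,\qquad\hbox{where }\bar\delta=\frac1W\sum_{l=1}^W\delta_l .
\end{equation}

Given $i_l=i$, the vector $w_l-z_i$ is uniform on a ball of radius $1-1/K$ whose center $(x-\bar x)/h$ has norm at most $1/K$. Its law is therefore that of $\zeta$, conditioned on an event of probability at least $1-n/K\ge1/2$. Such conditioning at most doubles the mean of a nonnegative function, and it changes the law by at most $n/K$ in total variation. Consequently,
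\[
\E[\delta_l]\le4\Delta(h),\qquad\E[\|a_l\|^2]\le4\bar F_h\le20,\qquad\big\|\E[a_l\mid i_l=i]-\nabla F_h(z_i)\big\|\le\frac{2n(Z+1)}{K}\le\sigma .
\]
The last bound, Jensen's inequality and \eqref{eq-good} give $\E[\la a_l,u\ra^+]\ge2\sigma$ for all unit $u\in V$. Since $2\sqrt{20/W}\le\eta\sigma/6$, Lemma~\ref{lem-sym} shows that, with probability at least $1-\eta/6$,
\[
\frac1W\sum_{l=1}^W\la a_l,u\ra^+\ge\sigma\|u\|\qquad\hbox{for all }u\in V.
\]
Also $\bar\delta\le24\Delta(h)/\eta$ with probability at least $1-\eta/6$. When both events occur, \eqref{eq-cut} gives $P\subseteq\B(\bar x,h\bar\delta/\sigma)$. Then $\hat r\le\sqrt n\,h\bar\delta/\sigma\le24\sqrt nK\Delta(h)r/(\eta\sigma)$, which is \eqref{eq-hit}.
\end{IEEEproof}

\noindent We call stage $j$ \textit{final} if it never ends or if the algorithm halts in it. We call it a \textit{descent stage} if it ends with a radius $r_j'>0$ such that
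\begin{equation}\label{eq-descent}
\Psi_A(Kr_j')<\Psi_A(K_0r_j)-\tau .
\end{equation}

\begin{lemma}\label{lem-stage}
With probability at least $1/2$, stage $j$ is final or is a descent stage.
\end{lemma}

\begin{IEEEproof}
Condition on probes that satisfy \eqref{eq-good}. Call an intersection step a \textit{miss} if it starts with $Kr\in I$ and \eqref{eq-hit} fails. By Lemma~\ref{lem-step}, the indicators of misses can be coupled below independent Bernoulli variables of mean $\eta/3$. The running averages of these variables form a reverse martingale. By Doob's maximal inequality, they all stay below $\eta$ with probability at least $2/3$. So, with probability at least $\frac34\cdot\frac23=\frac12$, the probes satisfy \eqref{eq-good} and, for every $k$, at most $\eta k$ of the first $k$ steps are misses.

On this event, suppose that the stage ends at step $k$ and that \eqref{eq-descent} fails. Every radius $r$ of the stage has ${\rm diam}\,X_A\le Kr\le h_0/2$ and $r\ge r_j'$. Hence all steps started with $Kr\in I$. Thus \eqref{eq-hit} holds in $b\ge(1-\eta)k\ge k/2$ steps, at scales $h_1\ge\dots\ge h_b$ in $I$. By \eqref{eq-good} we have $\Delta(h_i)\le16\tau$, so each of these steps at least halves the radius. The intervals $[h_i,2h_i]\subseteq I$ therefore have disjoint interiors, and
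\[
\sum_{i=1}^b\frac{\Delta(h_i)}{32\tau}\le\frac{\bar F_{h_0}-\bar F_{h_b}}{32\tau}\le\frac12 .
\]
By the inequality of arithmetic and geometric means, $r_j'/r_j\le(2b)^{-b}\le k^{-(1-\eta)k}$. This contradicts the rule for ending the stage.
\end{IEEEproof}

\subsection{Convergence analysis for the whole run}
\noindent Since the potential is bounded, there can be only a few descent stages. With high probability the entire infinite run then consists of polynomially many stages.

\begin{theorem}\label{th-upper}
Let Assumptions~\ref{as-1}--\ref{as-3} hold, and let $\alpha\in(0,1)$ and $\eta\in(0,1/2]$. Then $W=O(n\kappa/\eta^2)$, and there are integers
\[
S=O\big(n^4\kappa^2\eta^{-2}\log(2/\alpha)\big),\qquad T_0=O\big(n^{10}\kappa^7\eta^{-4}\log^2(2/\alpha)\big),
\]
depending only on $n,\kappa,\eta,\alpha$, with the following property. With probability at least $1-\alpha$, for all $k\ge1$, the point $x$ held by \texttt{M-SHI} after $T_0+k\lceil W/N\rceil$ rounds satisfies
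\[
\dist(x,X^*)\le R\,(S/k)^{(1-\eta)k}.
\]
In particular, for $\eta=1/2$ and $\Lambda=\log(R/\e)\ge3$, distance $\e$ is reached with probability at least $1-\alpha$ within
\begin{equation}\label{eq-upper}
O\Big(n^{10}\kappa^7\log^2\frac2\alpha+\Big(1+\frac{n\kappa}N\Big)\frac{\Lambda}{\log\Lambda}\Big)\quad\hbox{rounds}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Say that a call of \texttt{LOC} fails if the conclusion of Lemma~\ref{lem-loc} does not hold. The first failure occurs in stage $j$ with probability at most $\alpha/(4j^2)$. So with probability at least $1-\alpha/2$ there is no failure. In that case $\dist(x,X^*)\le r$ at all times, and a halt occurs only at a point of $X^*$.

We count the descent stages in a run without failure. Let $\ell=\lceil\log_2(K_0/K)\rceil$. Each call of \texttt{LOC} at least halves the radius, so $K_0r_{j+\ell}\le Kr_j'$. Consider the stages that share a subspace $A$ and whose indices are congruent modulo $\ell$. Their intervals $[Kr_j',K_0r_j]$ have disjoint interiors. By \eqref{eq-descent} and Lemma~\ref{lem-pot}(b), at most $3/(2\tau)$ of them are descent stages. At most $n$ subspaces occur in step 2. Hence there are at most $S_0=\lceil3n\ell/(2\tau)\rceil$ descent stages.

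Let $S=4S_0+\lceil8\log(2/\alpha)\rceil$. Put $\xi_j=1$ if stage $j$ is final, is a descent stage or is never reached, or if \texttt{LOC} has failed in one of the first $j$ stages. Put $\xi_j=0$ otherwise. By Lemma~\ref{lem-stage}, $\xi_j=1$ with probability at least $1/2$ given the earlier stages. The Azuma--Hoeffding inequality shows that $\sum_{j\le S}\xi_j\le S/4$ has probability at most $e^{-S/8}\le\alpha/2$. If there is no failure and stage $S+1$ starts, then $\sum_{j\le S}\xi_j\le S_0\le S/4$. So with probability at least $1-\alpha$ there is no failure and there are at most $S$ stages. We work on this event.

Let $T_0=S(3n^2t_S+m\bar t+W)$. Suppose that the algorithm has run for $T_0+k\lceil W/N\rceil$ rounds without halting. Then it has completed at least $k+S$ intersection steps. Let $k_j$ be the number of those in stage $j$ that did not end the stage, so that $\sum_{j\le S}k_j\ge k$. If $k\ge S$, the rule for ending a stage and the convexity of $t\log t$ give
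\[
\log\frac Rr\ge(1-\eta)\sum_{j=1}^Sk_j\log k_j\ge(1-\eta)\,k\log\frac kS .
\]
If $k<S$, the claimed bound follows from $r\le R$.

From \eqref{eq-par} we have $\sigma^{-2}=O(n\kappa)$ and $1/\tau=O(n^{5/2}\kappa^{3/2}/\eta)$. Hence $\ell=O(\sqrt{n\kappa}/\eta)$ and $m\bar t=O(n^6\kappa^5/\eta^2)$. These give the stated sizes of $W$, $S$ and $T_0$. Finally, let $\eta=1/2$ and $k=S^2+\lceil8\Lambda/\log\Lambda\rceil$. Then $k\ge\sqrt\Lambda$ and $\frac k2\log\frac kS\ge\frac k4\log k\ge\Lambda$. This proves \eqref{eq-upper}, since $WS^2$ is absorbed in its first term.
\end{IEEEproof}

\subsection{Related work}
\noindent Minibatch methods for feasibility problems are analyzed in \cite{NecNed,NecRic,RenZho}. For smooth losses, which include squared distances to convex sets, Woodworth and Srebro \cite{WooSre} obtain $O((\sqrt\kappa+\kappa/N)\Lambda)$ rounds. For one nonsmooth function, cutting plane methods need a number of evaluations of order $n$ per digit of accuracy \cite{NemYud}. In these bounds either the conditioning or the dimension multiplies $\Lambda$. Wang \cite{Wang} shows that Polyak's linear rate is optimal among sequential span methods as long as the number of iterations is smaller than the dimension. Theorem~\ref{th-upper} concerns the opposite regime.

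The closest earlier results are on superlinear convergence. Intersecting several subgradient halfspaces was suggested by Polyak \cite{Pol69}. For finitely many sets and exact projections, Pang \cite{Pang} proves that keeping enough halfspaces gives superlinear convergence under a regularity condition, without a uniform rate. Charisopoulos and Davis \cite{ChaDav} obtain a doubly exponential rate for sharp, possibly nonconvex, functions with known optimal value. They use exact evaluations of the whole function, up to $n$ sequential evaluations per step, and a H\"older-type semismoothness condition that we do not assume.

Several of our tools are borrowed. Approximate homogeneity about a solution is used in Shor's space dilation method \cite{Shor} and in \cite{ChaDav}. Trading a bounded total change of slope for fast convergence is the idea of Radzik's analysis of Newton's method in one variable \cite{Rad}, where bounds of the form $\Lambda/\log\Lambda$ appear. Parallel evaluation at randomly perturbed points is used in \cite{DBW}, and our use of Lemma~\ref{lem-sym} follows the small-ball method \cite{Men}. The new elements are the probes with their potential, and the sections of Lemma~\ref{lem-loc}.

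\section{Lower bounds for minibatch methods}\label{sec-lower}
\noindent We now show that the second term of \eqref{eq-upper} cannot be improved as $\e\to0$. By scaling, let $M_g=1$, $x_0=0$ and $R=\sqrt n$. Let $[0,1]^n=C_0\supset C_1\supset\cdots$ be random closed cubes, where $C_j$ is chosen uniformly among the $2^n$ dyadic subcubes of $C_{j-1}$ of side $2^{-j}$. For positive integers $J$ and $D$, let $U=D^{-1}\mathbb Z^n\cap\B(0,1)$ and define
\[
\psi_j(y)=\max_{u\in U}\Big(\la u,y\ra-\max_{v\in C_j}\la u,v\ra\Big),\qquad\lambda_j=1-\frac j{4J},\qquad g(y)=\max_{0\le j\le J}\lambda_j\psi_j(y).
\]
At a point $y$ the oracle selects the smallest maximizing level $j$, and then the first maximizing $u$ in a fixed order. It returns $g(y)$ and the subgradient $\lambda_ju$. The slopes $\lambda_j$ decrease, so a fine level can be seen only from nearby.

\begin{lemma}\label{lem-hard}
Let $J\ge10$. The function $g$ is convex and $1$-Lipschitz, and it vanishes on $C_J$. If level $j\ge1$ is selected at $y$, then
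\begin{equation}\label{eq-near}
\psi_j(y)\le4J\sqrt n\,2^{-j}.
\end{equation}
Let $Q$ be the largest number of different answers that can occur at one point $y$, over all choices of the cubes.

(a) If $D=\lceil4\sqrt n\rceil$, then $\psi_j\ge\frac34\dist(\cdot,C_j)$, $g\ge\frac12\dist(\cdot,C_J)$ and $\log_2Q\le10n+2\log_2J$.

(b) If $D=1$, then $g\ge\dist(\cdot,C_J)/\sqrt{2n}$ and $\log_2Q\le4\log_2(nJ)$.
\end{lemma}

\begin{IEEEproof}
Each $\psi_j$ is convex and $1$-Lipschitz, and $0\le\psi_j\le\dist(\cdot,C_j)$. Every point of $C_{j-1}$ is within $\sqrt n2^{-j}$ of $C_j$, so $\psi_{j-1}\ge\psi_j-\sqrt n2^{-j}$. If level $j\ge1$ is selected, then $\lambda_j\psi_j(y)\ge\lambda_{j-1}(\psi_j(y)-\sqrt n2^{-j})$, and \eqref{eq-near} follows.

The answer at $y$ is determined by $j$, $u$ and $\max_{v\in C_j}\la u,v\ra$. The last number is fixed if $j=0$. Otherwise it is a multiple of $2^{-j}/D$, and by \eqref{eq-near} it lies in $[\la u,y\ra-4J\sqrt n2^{-j},\la u,y\ra]$. Hence
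\[
Q\le(J+1)\,|U|\,(4J\sqrt nD+1).
\]

(a) Let $y\notin C_j$ and $p=\Pi_{C_j}[y]$. Round each coordinate of $(y-p)/\|y-p\|$ toward zero to a multiple of $1/D$. This moves the vector by at most $1/4$ and gives some $u\in U$ in the normal cone of $C_j$ at $p$. So $\psi_j(y)\ge\la u,y-p\ra\ge\frac34\|y-p\|$, and $g\ge\frac9{16}\dist(\cdot,C_J)$. The number $|U|$ is at most the volume of a ball of radius $D+\sqrt n/2\le5.5\sqrt n$. This volume is at most $(5.5\sqrt{2\pi e})^n\le23^n$. Thus $Q\le42nJ^223^n\le2^{10n}J^2$.

(b) Here $\psi_j$ is the distance to $C_j$ in the maximum norm, so $g\ge\frac3{4\sqrt n}\dist(\cdot,C_J)$. Also $|U|=2n+1$, and $Q\le30n^{3/2}J^2\le(nJ)^4$.
\end{IEEEproof}

\begin{theorem}\label{th-lower}
Let $\kappa\ge4$, assume that $J=\lfloor\log_2(R/(\e\sqrt n))\rfloor\ge10$, and put $q=nJ/(20n+4\log_2J)$. Consider a randomized method with minibatch size $N$ and $T$ rounds. Suppose that, on every problem satisfying Assumptions~\ref{as-1}--\ref{as-3}, its output is within distance $\e$ of $X^*$ with probability at least $1/2$. Then
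\begin{equation}\label{eq-lower}
T\ge\frac{\kappa q}{32N}\qquad\hbox{and}\qquad T+1\ge\frac{J}{\log_2(J\sqrt n)+24+\frac4n\log_2N}.
\end{equation}
If the method is single-point, then also $T\ge q$. If moreover $\kappa\ge2n$, then $T\ge nJ/(8\log_2(nJ))$.
\end{theorem}

\begin{IEEEproof}
After scaling, $\e\le2^{-J}$. In all problems below $X^*=C_J$. It suffices to bound the probability of success over the random cubes and samples, with the random seed of the method fixed. We use repeatedly that a point is within distance $2^{-k}$ of at most $4^n$ dyadic cubes of side $2^{-k}$. Unless stated otherwise, $D=\lceil4\sqrt n\rceil$.

\textit{Counting evaluations.} A deterministic procedure that evaluates $g$ at most $nJ/(2\log_2Q)$ times has at most $2^{nJ/2}$ possible outputs. Its probability of success is at most $2^{nJ/2}4^n2^{-nJ}\le1/8$. On the problem with the single constraint $g\le0$, a single-point method makes one distinct evaluation per round. So the two claims about such methods follow from parts (a) and (b) of Lemma~\ref{lem-hard}.

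Next let $\Omega=\{0,1\}$, $g_0\equiv0$, $g_1=g$ and $\pi(1)=4/\kappa$. Assumption~\ref{as-3} holds by Lemma~\ref{lem-hard}(a). The sampled indices are independent of the cubes. By Markov's inequality, $g$ is evaluated more than $32NT/\kappa$ times with probability at most $1/8$. If $32NT/\kappa\le q$, then conditioning on the indices bounds the probability of success by $1/8+1/8$. This proves the first inequality in \eqref{eq-lower}.

\textit{Counting rounds.} Take the single constraint $g\le0$, and treat the output as a query in round $T+1$. Let $\ell=\lceil\log_2(6J\sqrt n)\rceil$. By \eqref{eq-near} and Lemma~\ref{lem-hard}(a), a level $j\ge1$ can be selected at $y$ only if $\dist(y,C_j)\le2^{\ell-j}$. So if $\dist(y,C_k)>2^{-k}$, then no level $j\ge k+\ell$ is selected, and the answer at $y$ is determined by $C_0,\dots,C_{k+\ell}$.

Put $j_0=0$. Let $k_t$ be the first $k\ge j_{t-1}$ such that all queries of round $t$ are farther than $2^{-k}$ from $C_k$, and put $j_t=k_t+\ell$. By induction, $j_t$ is a stopping time for the sequence of cubes, and the first $t$ rounds of answers are determined by $C_0,\dots,C_{j_t}$. Given the cubes up to level $j_{t-1}$, the queries of round $t$ are fixed, and $C_{j_{t-1}+i}$ is uniform among $2^{ni}$ cubes. Hence
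\[
\E[k_t-j_{t-1}]\le\sum_{i\ge0}\min\{1,N4^n2^{-ni}\}\le5+\frac{\log_2N}{n}.
\]
By Markov's inequality, $j_{T+1}\le(T+1)(\ell+20+\frac4n\log_2N)$ with probability at least $3/4$. A successful output is within $2^{-k}$ of $C_k$ for all $k\le J$, which forces $j_{T+1}>J$. Success has probability at least $1/2$, so the two events intersect. Since $\ell\le\log_2(J\sqrt n)+4$, the second inequality in \eqref{eq-lower} follows.
\end{IEEEproof}

\subsection{How much does minibatching help?}
\noindent Let $T^*_N(\e)$ be the least $T$ for which a method as in Theorem~\ref{th-lower} exists. Combining the upper and lower bounds gives our main result.

\begin{theorem}\label{th-main}
Let $\kappa\ge4$ and $\Lambda=\log(R/\e)$.

(a) There is a polynomial $\Lambda_0(n,\kappa)$ such that
\[
T_N^*(\e)=\Theta\Big(\Big(1+\frac{n\kappa}N\Big)\frac\Lambda{\log\Lambda}\Big)
\]
whenever $\Lambda\ge\Lambda_0(n,\kappa)$, $N\le\Lambda^n$, and either $N\ge n\kappa$ or $\Lambda\ge e^n$. In particular, this holds for any fixed $n,\kappa,N$ and all sufficiently small $\e$.

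(b) There is an absolute constant $C$ such that, for $\eta\in(0,1/2]$ and $N\ge Cn\kappa/\eta^2$,
\[
1\le\liminf_{\e\to0}\frac{T_N^*(\e)}{\Lambda/\log\Lambda}\le\limsup_{\e\to0}\frac{T_N^*(\e)}{\Lambda/\log\Lambda}\le\frac1{1-\eta}.
\]
\end{theorem}

\begin{IEEEproof}
(a) Choose $\Lambda_0\ge n$ so large that $J=\Theta(\Lambda)$ and $\Lambda/\log\Lambda$ exceeds a large multiple of $n^{10}\kappa^7$. The upper bound is \eqref{eq-upper} with $\alpha=1/2$. Since $N\le\Lambda^n$, the second inequality in \eqref{eq-lower} gives a lower bound of order $\Lambda/\log\Lambda$. This is enough if $N\ge n\kappa$. If $\Lambda\ge e^n$, then $q=\Theta(n\Lambda/\log\Lambda)$, and the first inequality gives the remaining term.

(b) Choose $C$ so that $N\ge W$. The least $k$ with $(1-\eta)k\log(k/S)\ge\Lambda$ is asymptotic to $\Lambda/((1-\eta)\log\Lambda)$, so Theorem~\ref{th-upper} gives the upper bound. The right side of the second inequality in \eqref{eq-lower} is asymptotic to $\Lambda/\log\Lambda$.
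\end{IEEEproof}

\noindent At high accuracy, then, the critical minibatch size is of order $n\kappa$, and no bound on $L$ is needed to reach the full speedup. The extreme case $L=1$ is instructive. Take one inequality $f(x)-\min f\le0$, where $f$ is a sharp convex function with known optimal value, and let $\kappa\ge2n$. Once $\Lambda$ exceeds a polynomial in $n$ and $\kappa$, every single-point method needs order $n\Lambda/\log\Lambda$ rounds in the worst case. With $N=n\kappa$, Algorithm \texttt{M-SHI} needs $O(\Lambda/\log\Lambda)$.

For small minibatches, some condition like $\Lambda\ge e^n$ is necessary in part (a). Indeed, the single-sample method takes $O(\kappa\Lambda)$ rounds, which is less than $n\kappa\Lambda/\log\Lambda$ when $\log\Lambda$ is much smaller than $n$.

\section{Conclusions}\label{sec-concl}
\noindent We have determined, up to absolute constants, the high accuracy parallel complexity of linearly regular convex inequalities with sampled constraints. The optimal algorithm spreads each minibatch over learned probes and intersects the resulting halfspaces. It converges superlinearly at a uniform rate, and with a minibatch of size $n\kappa$ it pays for the dimension and the conditioning only through an additive polynomial.

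Three questions remain. We have not optimized this polynomial, and lower bounds for parallel nonsmooth minimization \cite{Nem94,BJLLS} indicate that it cannot be removed. Our bounds do not match in general when $N<n\kappa$ and $\Lambda<e^n$. Finally, the first inequality in \eqref{eq-lower} uses the mean square form of linear regularity, so the critical minibatch size may be smaller under the first moment form in \cite{NecNed}.

\end{document}
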